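\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\dist}{dist}

\title{Non-existence and a priori bounds for stationary action trajectories
in a superquadratic potential well}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stationary action approach to two-point boundary value problems presupposes that an
extremal exists. For Newton's equation in a superquadratic potential well, infinitely many
extremals are known to join two given points in a given time when the state is scalar, and
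for large classes of even potentials. We show that without symmetry both multiplicity and
existence can fail, already for autonomous systems in three dimensions. For every $n\ge3$ we
construct a smooth potential on $\R^n$, satisfying the Ambrosetti--Rabinowitz condition, with
the following properties for almost every time horizon. The energy of every extremal is
bounded in terms of its end-points. From any initial point, the end-points reached by no
extremal form a set of asymptotic density one. As applications, we describe all the extremals
near almost every end-point by finitely many smooth inversion mappings, and we obtain an
autonomous superquadratic Dirichlet problem with no solution.
\end{abstract}

\section{Introduction}

Over a long time horizon the action of a conservative system is in general neither convex nor
bounded below, and the motions are its stationary points. This is the starting point of the
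theory of extremization, or staticization, in which two-point boundary value problems are
treated by means of a possibly set-valued value function (cfr.\ \cite{MD,BDMY}). In this
setting Basco \cite{Basco} studied when the whole set of extremal controls joining two points
is bounded and equi-Lipschitz, with a view to inversion mappings and to the good definition of
the value function. That paper allows potentials of at most quadratic growth, and takes the
existence of an extremal as a standing hypothesis.

Here we ask whether the set of extremals is non-empty, and whether it is bounded, when the
growth is faster than quadratic. We consider the basic model, known as the Bolza problem:
\begin{equation}\label{bolza}
\ddot\xi+\nabla V(\xi)=0,\qquad \xi(0)=x_0,\quad \xi(T)=x .
\end{equation}
For a quadratic potential, existence fails at resonant horizons. For a superquadratic one the
frequency of the oscillations grows with the amplitude, and the known results all point the
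other way. If $n=1$ there are infinitely many solutions \cite{Ehrmann}. For systems, Clarke and
Ekeland \cite{CE} obtained solutions by convex duality under restrictions on the data. If $V$ is
even and $x_0=x=0$, the theorem of Ambrosetti and Rabinowitz \cite{AR} gives an unbounded
sequence of solutions. For arbitrary end-points, Ekeland, Ghoussoub and Tehrani \cite{EGT} found
infinitely many solutions for even potentials of growth $|x|^p$ with $2<p<4$, and Bolle
\cite{Bolle} removed the restriction $p<4$; see the survey \cite{EG}. With periodic boundary
conditions no evenness is needed, even in the presence of a forcing term \cite{BB}. It is
therefore natural to expect that evenness is only a requirement of the method. The same
expectation, for scalar elliptic equations, is a long-standing problem of Rabinowitz and Struwe,
for which a positive answer is announced in \cite{LL}. To our knowledge, it has not been decided
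whether \eqref{bolza} must have infinitely many solutions, or even one, for a general
superquadratic potential on $\R^n$.

We answer both questions in the negative for every $n\ge3$. A single smooth, time-independent
potential has, for almost every $T$, a compact set of extremals for \emph{all} end-points, and
no extremal for most of them.

The proof is dynamical. The sublevel sets of the potential are long thin horns, which turn all
the fast trajectories starting near the origin into a narrow beam. Far along the axis the beam
meets a low curved step, which gives it a large angular momentum. The step is steep on one side
only, so it can remove angular momentum only very slowly. The particle then oscillates many
times along the horn, but cannot come back near the origin before time $T$. Infinitely many
steps are needed to cover all the energies. The narrow energy bands in which one step takes over
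from the previous one are excluded by computing the period of the oscillation. The horn is a
potential separable in parabolic coordinates, and its first integral is classical
\cite[\S48]{Landau}. The other ingredients are modelled on devices familiar in physics: the
sawtooth ratchet, the chicane, and acceleration by a moving potential.

The paper is organized in the following way. Section 2 fixes the notation and recalls two
examples, and Section 3 gives the assumptions. The main theorem is stated and proved in
Section 4. Section 5 contains the applications.

\section{Background}

We write $|\cdot|$ and $u\cdot v$ for the Euclidean norm and scalar product. A dot denotes the
derivative with respect to the time $t$. A continuous map is \emph{proper} if preimages of
compact sets are compact.

\subsection{Extremization problems}

Let $V\in C^\infty(\R^n)$ tend to $+\infty$ at infinity, and let $T>0$ and $x_0\in\R^n$. To a
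control $u\in L^2(0,T;\R^n)$ we associate the trajectory and the action
\[
\xi_u(t)=x_0+\int_0^tu,\qquad
\Phi(u)=\int_0^T\Big(\tfrac12|u(t)|^2-V(\xi_u(t))\Big)\,dt .
\]
The constraint $S(x)=\{u:\xi_u(T)=x\}$ is an affine subspace, and there are no singular
controls. We denote by $\X_T(x_0,x)$ the set of critical points of $\Phi|_{S(x)}$, called
\emph{extremals}; in \cite{Basco} this set is written $\{\delta_{S(x)}\Phi=0\}$. The value
function of the extremization problem is the set-valued map $x\mapsto\Phi(\X_T(x_0,x))$.

By the Euler--Lagrange equation, $u\in\X_T(x_0,x)$ if and only if $\xi_u$ solves \eqref{bolza}.
Every solution of $\ddot\xi+\nabla V(\xi)=0$ is defined for all times and has constant energy
\[
E=\tfrac12|\dot\xi|^2+V(\xi).
\]

\subsection{Quadratic and superquadratic wells: two examples}

Let $V(x)=|x|^2/2$, $T=\pi$ and $x_0=0$. The trajectories from $x_0$ are $v\sin t$, with
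$v\in\R^n$. So $\X_\pi(0,x)$ is empty for $x\ne0$, while $\X_\pi(0,0)$ is unbounded and has zero
action. (Thus the passage from bounded action to bounded controls in \cite{Basco} needs a
non-resonance proviso. No result of that paper is used below.) For $T\notin\pi\mathbb Z$, any
two points are joined by exactly one extremal.

Now let $n=1$ and $V(x)=x^4$. Every orbit of large energy passes through $x_0$ and $x$, and its
period tends to zero as $E\to\infty$. By the intermediate value theorem, for each large integer
$j$ some orbit goes from $x_0$ to $x$ in time $T$ after $j$ complete oscillations. Hence
$\X_T(x_0,x)$ is unbounded for all data.

\section{Problem statement and main assumptions}

We consider potentials with the following properties.

\begin{assumption}\label{a1}
$V\in C^\infty(\R^n)$, $V(0)=0$, and $|\nabla V(x)|\le C|x|^2$ for some $C$ and all $x$.
\end{assumption}

\begin{assumption}\label{a2}
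There is $\mu>2$ such that $0<\mu V(x)\le x\cdot\nabla V(x)$ for all $x\neq0$.
\end{assumption}

The problem is to decide whether they force $\X_T(x_0,x)$ to be unbounded, or at least
non-empty.

\begin{remark}\label{rem1}
Assumption \ref{a2} is the Ambrosetti--Rabinowitz condition, in its global form. It implies
$V(x)\ge c|x|^\mu$ for $|x|\ge1$, with $c>0$, and makes all the sublevel sets of $V$
star-shaped. For $x_0=x=0$, it is standard that the action then satisfies the Palais--Smale
condition, has a strict local minimum at $0$, and tends to $-\infty$ on every
finite-dimensional subspace. Apart from evenness, these are the hypotheses of the multiplicity
theorem of \cite{AR}.
\end{remark}

\section{Bounds and non-existence for constrained extremals}

Points of $\R^n$ are written $x=(z,y)\in\R\times\R^{n-1}$. The main result is the following.

\begin{theorem}[A priori bound and non-existence]\label{main}
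Let $n\ge3$. There are a potential $V$ satisfying Assumptions \ref{a1}--\ref{a2} and a set
$\N\subset(0,\infty)$ of Hausdorff dimension less than $1/100$, hence of measure zero, such that
the following statements hold for every $T\in(0,\infty)\setminus\N$.
\begin{enumerate}[label=\rm(\roman*)]
\item For every $\varepsilon>0$ there is $C>0$ such that the energy of every solution of
$\ddot\xi+\nabla V(\xi)=0$ satisfies
\[
E\le C+\varepsilon\big(|\xi(0)|^3+|\xi(T)|^3\big).
\]
\item As $x_0$ and $x$ range over a bounded set, the controls in $\X_T(x_0,x)$ are uniformly
bounded and equi-Lipschitz, and their actions are bounded.
\item For every $a\in(0,1)$ there is $r_a>0$ such that $\X_T(x_0,x)=\emptyset$ whenever
$x=(z,y)$ satisfies
\[
|x|\ge\max\{|x_0|,r_a\},\qquad z\le(1-a)|x| .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem2}
By (iii), the points reached from $x_0$ at time $T$ lie, up to a bounded set, in an arbitrarily
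thin cone. They therefore have asymptotic density zero. Replacing $V$ by $c^2V$ replaces $\N$
by $\N/c$. So $\N$ can be made to avoid any prescribed horizon, or any countable set of horizons.
\end{remark}

\subsection{Construction of the potential}

Put $\beta=10^{-6}$, define $\nu>2$ by $1/\nu=1/2-\beta$, and fix $\mu\in(2,\nu)$. The numerical
exponents below have not been optimized. Let $\sigma$ be a smooth nondecreasing function on $\R$
with $\sigma=0$ on $(-\infty,0]$, $0<\sigma<1$ on $(0,1)$, and $\sigma=1$ on $[1,\infty)$.

\paragraph{The horn.}
Set
\[
r=|x|,\qquad b=r-z,\qquad \omega=b^4/r,\qquad \omega(0)=0 .
\]
The function $\omega$ is positively homogeneous of degree $3$, and smooth away from the origin.
We have $|y|^2=b(r+z)$ and
\begin{equation}\label{dom}
\partial_z\omega=-\frac{4r+z}{r^2}\,\omega,\qquad
\nabla_y\omega=\frac{(3r+z)b^3}{r^3}\,y .
\end{equation}
Consequently
\begin{equation}\label{om}
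3\omega\le-r\,\partial_z\omega\le5\omega,\qquad |y|\,|\nabla_y\omega|\le8\omega,\qquad
\omega\le|y|^8/z^5\ \text{ if }z>0 .
\end{equation}
Fix also a function $\phi$ of $(z,|y|)$ which is smooth and positive on $\R^n\setminus\{0\}$,
positively homogeneous of degree $\nu$, and equal to $z^\nu$ on the cone $|y|\le z$.

\paragraph{The windows.}
Let $g_0$ be large and $g_{k+1}=g_k^{1500/1499}$. Define
\[
E_k=g_k^{6000},\quad w_k=E_k^{1/3},\quad d_k=g_k^{7},\quad D_k=g_k^{18},\quad
L_k=\log g_k,\quad \rho_k=(E_k/d_k)^{1/\nu}.
\]
Then
\begin{equation}\label{scales}
E_k=g_k^4E_{k-1},\qquad g_k^{2996}\le\rho_k\le g_k^{2997},\qquad w_k/\rho_k\le g_k^{-996}.
\end{equation}
The $k$-th \emph{window} is the slab $\rho_k\le z\le8\rho_k$. For large $g_0$ the windows are
disjoint. When working in one of them we drop the index from $g,d,D,L,\rho$, and use the
coordinates
\[
\zeta=z/\rho,\qquad \eta=y/\sqrt{\rho w_k},\qquad
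(\eta_1,\eta_2)=(m\cos\vartheta,m\sin\vartheta),\quad m\ge0,\ \vartheta\in(-\pi,\pi].
\]
Fix $\alpha\in C_c^\infty((-\pi/2,\pi);[0,1])$ with $\alpha=1$ on $[-\pi/4,\pi/2]$, and put
\begin{align*}
\chi(\zeta)&=\sigma(\zeta-1)\,\sigma(8-\zeta), &
\psi(\eta)&=\sigma(4-|\eta|/D),\\
f(\zeta)&=\sigma(\zeta-2)\,\sigma(7-\zeta), &
s(\zeta)&=D(\zeta-4)^2-L,\\
\chi_1(\zeta)&=\sigma\big(1+\sqrt D(\zeta-4)\big)\,\sigma(6-\zeta), &
\Sigma(\vartheta)&=\int_0^\vartheta\sigma\big(D(\tfrac\pi2-t)\big)\cos t\,dt .
\end{align*}
The function $\Sigma$ is nondecreasing on $[-\pi/2,\pi]$, and $\Sigma(\vartheta)=\sin\vartheta$
for $\vartheta\le\pi/2-1/D$. Define the smooth functions
\begin{align*}
A&=-d\,f''(\zeta)\,\eta_1\,\sigma(4-|\eta|/g^{11}),\\
B&=DL^2\,\chi_1(\zeta)\,\psi(\eta)\,\sigma(m-d)\,\alpha(\vartheta)\,
\sigma\big(s(\zeta)-m\Sigma(\vartheta)\big),\\
U_k&=-\chi\psi\,\omega+\frac{2E_kw_k}{\rho}\,(A+B).
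\end{align*}
The support of $U_k$ is a compact subset of the $k$-th window. The potential is
\begin{equation}\label{V}
V=\sigma(r)\,(\phi+\omega)+U,\qquad U=\sum_{k\ge0}U_k .
\end{equation}

The three terms of $U_k$ have the following roles. The first removes the horn near the axis.
The term $A$ moves a beam of energy $E$ sideways by about $dE_k/E$, and later moves it back.
The term $B$ is the curved step. It vanishes for $m\le d$, so that the displaced beam meets it,
roughly speaking, only if $E<E_k$.

We write $\partial_\vartheta=y_1\partial_{y_2}-y_2\partial_{y_1}$ and $\Pi=V-\omega$.

\begin{lemma}\label{pot}
If $g_0$ is large enough, then $V$ satisfies Assumptions \ref{a1}--\ref{a2}, and
\begin{gather}
|U|+r|\nabla U|\le Cr^{\nu-1/10},\qquad |\Pi|+(1+r)|\nabla\Pi|\le C(1+r)^\nu,\label{size}\\
V\ge\omega+\phi/2\quad\text{for }r\ge1,\label{lower}\\
\partial_\vartheta V\le E_k^{5/6}g_k^{24.9}\quad\text{on }\{V\le E_k\},\ \text{for all }k.
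\label{torque}
\end{gather}
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $k$ or $g_0$. On the support of $U_k$ we have
$|\eta|\le4D$, so $|y|\le\rho$ and $\rho\le r\le9\rho$. By \eqref{om}, in the $k$-th window
\begin{equation}\label{omscaled}
\omega\le (E_kw_k/\rho)\,|\eta|^8 .
\end{equation}
The definitions give
\begin{equation}\label{AB}
|A|+|B|+|\nabla_\eta A|+|\nabla_\eta B|\le CDL^2,\qquad
|\partial_\zeta A|+|\partial_\zeta B|\le CD^2L^2 .
\end{equation}
With \eqref{om}, this shows that $U_k$ and its first derivatives in $(\zeta,\eta)$ are bounded
by $CD^8E_kw_k/\rho$. Hence, by \eqref{scales},
\[
|U_k|+\rho|\nabla U_k|\le CD^8E_k\sqrt{w_k/\rho}\le C\rho^\nu g^{144+7-498}
\le C\rho^{\nu-1/10}.
\]
This proves \eqref{size} and Assumption \ref{a1}. Since $U=0$ for $r\le\rho_0$, the ratio
$(|U|+r|\nabla U|)/\phi$ is uniformly small when $g_0$ is large, and \eqref{lower} follows. For
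$r\ge1$ we also get
\[
x\cdot\nabla V-\mu V\ge(\nu-\mu)\phi-r|\nabla U|-\mu|U|\ge0 .
\]
For $0<r\le1$ we have $x\cdot\nabla V\ge\nu V>0$, because $\sigma'\ge0$. So Assumption \ref{a2}
holds.

Only $A$ and $B$ depend on $\vartheta$. We have $|\partial_\vartheta A|\le Cdg^{11}=CD$. The last
factor of $B$ is nonincreasing in $\vartheta$ on the support of $\alpha$. This gives the one-sided
bound $\partial_\vartheta B\le DL^2\max|\alpha'|$. Since
$\rho_i\ge E_i^{1/2-\beta}g_i^{-7/2}$ and $E_i^\beta=g_i^{0.006}$, we obtain for large $g_0$
\[
\partial_\vartheta U_i\le CE_i^{5/6+\beta}g_i^{7/2+18}L_i^2\le E_i^{5/6}g_i^{21.51}.
\]
For $i\le k+1$ the right-hand side is at most
$E_k^{5/6}g_{k+1}^{10/3+21.51}\le E_k^{5/6}g_k^{24.9}$. The later windows do not meet
$\{V\le E_k\}$. Indeed, for $z\ge\rho_{k+2}$, \eqref{lower} gives
$V\ge C^{-1}\rho_{k+2}^\nu=C^{-1}E_k\,g_{k+1}^4\,g_{k+2}^{-3}>E_k$.
\end{proof}

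\subsection{Some preparatory results}

From now on $V$ is fixed. Fix also $\Lambda\ge1$ and $T>0$. Throughout this subsection
$\xi=(z,y)$ is a solution of $\ddot\xi+\nabla V(\xi)=0$ with energy $E$. We put
\[
w=E^{1/3},\qquad R=E^{1/\nu},\qquad\text{so that}\quad w^4=wE,\quad \sqrt E=RE^\beta,
\]
and we assume that
\begin{equation}\label{start}
|\xi(0)|\le\Lambda w .
\end{equation}
All the statements are understood to hold for $E$ large enough. The lower bound on $E$, the
constants $C$, and the symbols $O(\cdot)$ and $o(\cdot)$ may depend on $V$, $\Lambda$, $T$, and
on the number $M$ when it appears. They never depend on the solution or on the index of the
window.

We shall follow the two quantities
\[
\ell=y_1\dot y_2-y_2\dot y_1,\qquad
K=\tfrac12z|\dot y|^2-\tfrac12\dot z\,y\cdot\dot y+\tfrac12(r+z)\,\omega .
\]
The first is the angular momentum, and $\dot\ell=-\partial_\vartheta V$. The second is the first
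integral of the horn.

\begin{lemma}\label{horn}
The following statements hold along $\xi$.
\begin{enumerate}[label=\rm(\alph*)]
\item $\omega\le E$, $r\le CR$, and $r\le\frac43z+w$. Moreover $K(0)=O(w^4)$.
\item There is $c_0>0$ such that, for $w\le a\le c_0R$, every time interval on which $z\le a$ has
length at most $Ca/\sqrt E$.
\item $\dot K=\frac12\,\partial_z\Pi\;y\cdot\dot y+(\frac12\dot z\,y-z\dot y)\cdot\nabla_y\Pi$.
\item If $z\ge100w$, then $|y|\le z$, $\ bz\le|y|^2\le3bz$, and
$\ z|\dot y|^2+b^4\le4K+Cw^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first two bounds follow from \eqref{lower}. The first one gives
$r-z=b\le w^{3/4}r^{1/4}\le\frac34w+\frac14r$, which is the third. The bound on $K(0)$ follows
from \eqref{start}.

(b) Let $\Psi=(z+w)^2+|y|^2/8$. By (a), $z+w\ge\frac34r$. From \eqref{om} and \eqref{size},
\begin{align*}
\tfrac12\ddot\Psi&=\dot z^2+\tfrac18|\dot y|^2-(z+w)\,\partial_zV-\tfrac18\,y\cdot\nabla_yV\\
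&\ge\tfrac18|\dot\xi|^2+\big(\tfrac94-1\big)\omega-C(r+w)^\nu\ \ge\ \tfrac14E-C(r+w)^\nu .
\end{align*}
If $z\le a$, then $r+w\le4a$. So, for $c_0$ small, $\ddot\Psi\ge E/4$ and $0\le\Psi\le Ca^2$ on
the interval in question. This bounds its length as claimed.

(c) The derivative of the first two terms of $K$ is the right-hand side of (c) with $V$ in place
of $\Pi$. By \eqref{dom}, the function $Q=\frac12(r+z)\omega$ satisfies
\[
\partial_zQ=-\tfrac12\,y\cdot\nabla_y\omega,\qquad
\nabla_yQ=z\nabla_y\omega-\tfrac12(\partial_z\omega)\,y .
\]
Hence $\dot Q$ cancels the contribution of $\omega$.

(d) Here $b/r\le(w/r)^{3/4}\le1/25$, and the first two claims follow from $|y|^2=b(r+z)$.
Furthermore $Q\ge b^4/2$, and
\[
\tfrac12|\dot z\,y\cdot\dot y|\le\tfrac14z|\dot y|^2+\frac{\dot z^2|y|^2}{4z}
\le\tfrac14z|\dot y|^2+2w^3b\le\tfrac14z|\dot y|^2+\tfrac14b^4+Cw^4 .\qedhere
\]
\end{proof}

For $E^{2/5}\le a\le c_0R$, let $t_a$ be the first positive time at which $z=a$. By
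Lemma \ref{horn}(b) it exists, and $t_a\le Ca/\sqrt E$. Clearly $\dot z(t_a)\ge0$. We say that
$\xi$ is \emph{$M$-collimated at $a$} if
\[
|y(t_a)|\le M\sqrt{wa},\qquad |\dot y(t_a)|\le M\sqrt{Ew/a}.
\]
By Lemma \ref{horn}(d) and the definition of $K$, being $O(1)$-collimated at $a$ is equivalent
to $K(t_a)=O(w^4)$.

The next lemma describes the passage of a collimated trajectory through one window.

\begin{lemma}\label{window}
Suppose that $\rho_k\ge E^{2/5}$, that $\kappa:=E_k/E\le g_k^4$, and that $\xi$ is
$M$-collimated at $\rho_k$.
\begin{enumerate}[label=\rm(\alph*)]
\item If $\kappa\le1-g_k^{-3}$, then $\xi$ is $O(1)$-collimated at $8\rho_k$.
\item If $\kappa\ge1+g_k^{-3}$, then
$\ \ell(t_{5\rho_k})-\ell(t_{4\rho_k})\ge\frac12E_k^{5/6}g_k^{25}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\rho\ge E^{2/5}$, the number $g$ tends to infinity with $E$. Also
$\rho^\nu/E=\kappa/d\le g^{-3}$, so $8\rho\le c_0R$. Primes on quantities evaluated along $\xi$
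denote derivatives with respect to $\tau=\sqrt{2E}\,t/\rho$. Put
\[
\lambda=\sqrt{w/w_k}=\kappa^{-1/6},\qquad \bar\lambda=\max\{\lambda,1\},\qquad
P=\frac{\rho}{2Ew_k}(1-\chi\psi)\,\omega .
\]
By \eqref{omscaled}, $0\le P\le\kappa|\eta|^8$. By Lemma \ref{horn}(d), $\phi=z^\nu$ along the
part of $\xi$ in the window. So the transversal equation is
\begin{equation}\label{trans}
\eta''=-\nabla_\eta P-\kappa\nabla_\eta(A+B),
\end{equation}
and $|\eta|+|\eta'|=O(\lambda)$ at the entrance $\zeta=1$.

\emph{Step 1: the longitudinal motion.} Suppose that $1\le\zeta\le8$ and
\begin{equation}\label{boot}
|\eta|+|\eta'|\le10D\bar\lambda .
\end{equation}
We have $\bar\lambda^2w_k/\rho\le g^{-400}$. For $\lambda\le1$ this follows from \eqref{scales},
and for $\lambda\ge1$ from $w/\rho\le E^{-1/15}\le E_k^{-1/15}$. Also
$\kappa\bar\lambda^6\le g^4$. Therefore
\[
\frac{\frac12|\dot y|^2+\omega}{E}\le\frac{w_k}{\rho}\big(|\eta'|^2+\kappa|\eta|^8\big)
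=O(g^{4+144-400})=O(1/D).
\]
By \eqref{om} and \eqref{size}, $(|U|+\rho|\partial_zU|+\rho|\partial_z\omega|)/E=O(1/D)$ as
well. The conservation of energy and the equation for $z$ now give
\begin{equation}\label{long}
\zeta'^{\,2}=1-\frac\kappa d\,\zeta^\nu+O(1/D),\qquad
\zeta''=-\frac{\nu\kappa}{2d}\,\zeta^{\nu-1}+O(1/D).
\end{equation}
In particular $\zeta'=1+o(1)$. So $\zeta$ increases, and all the intervals of $\tau$ considered
below have bounded length. The estimates obtained below improve \eqref{boot} strictly. By
continuity, \eqref{boot} and \eqref{long} thus hold up to $\zeta=8$ in case (a), and up to
$\zeta=5$ in case (b).

\emph{Step 2: the entrance.} Let $H=\frac12|\eta'|^2+P$. Then
\begin{equation}\label{H}
H'=\zeta'\,\partial_\zeta P-\kappa\,\eta'\cdot\nabla_\eta(A+B).
\end{equation}
For $\zeta\le7$ we have $\partial_\zeta P\le0$, because $\chi$ is nondecreasing there and
$\partial_z\omega\le0$. Initially $H=O(\lambda^2)$, since $\kappa\lambda^8=\lambda^2$. As $A=B=0$
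for $\zeta\le2$, we get $H=O(\lambda^2)$ and $|\eta|+|\eta'|=O(\lambda)$ for $1\le\zeta\le2$.

\emph{Step 3: the sideways motion.} Starting from $\zeta=2$, suppose that $\zeta\le7$, that
$|\eta|<3g^{11}$, and that $B$ vanishes near the trajectory. Then \eqref{trans} reduces to
$\eta_1''=\kappa df''(\zeta)$ and $\eta_j''=0$ for $j\ge2$. The functions
$p_0=\eta_1-\kappa df(\zeta)$ and $p_1=\eta_1'-\kappa df'(\zeta)$ satisfy
\[
p_0'=p_1+\kappa d(1-\zeta')f'(\zeta),\qquad p_1'=\kappa d(1-\zeta')f''(\zeta).
\]
By \eqref{long}, $\kappa d|1-\zeta'|=O(1+\kappa^2)$. As long as the three conditions hold, we
therefore have
\begin{equation}\label{chicane}
|\eta_1-\kappa df(\zeta)|+|\eta_1'-\kappa df'(\zeta)|=O(\bar\lambda+\kappa^2),\qquad
|\eta_j|+|\eta_j'|=O(\bar\lambda)\quad(j\ge2).
\end{equation}

\emph{Step 4: proof of} (a). Here $\lambda\ge1$. We first show that
$|\eta|+|\eta'|=O(\lambda)$ at $\zeta=7$.

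If $\lambda\ge g^3$, then \eqref{AB} gives
$\kappa|\nabla_\eta(A+B)|\le C\lambda^{-6}g^{18}L^2\le C\lambda$. By \eqref{H},
$H'\le C\lambda\sqrt H$ for $\zeta\le7$, and the claim follows.

If $\lambda\le g^3$, then Step 3 applies as long as $|\eta|<d$. It gives
\[
|\eta|\le\kappa d+O(\lambda)\le d-g^4+O(g^3)<d .
\]
So it applies up to $\zeta=7$. There $f=f'=0$, and the claim follows from \eqref{chicane}.

For $7\le\zeta\le8$ we have $A=B=0$. By \eqref{om} and \eqref{omscaled},
$|\nabla_\eta P|\le C\kappa|\eta|^7$. Thus $\hat\eta=\eta/\lambda$ satisfies
$|\hat\eta''|\le C|\hat\eta|^7$, with bounded data at $\zeta=7$. Hence there is $c\in(0,1)$,
independent of the solution and of $k$, such that $\hat\eta$ and $\hat\eta'$ are $O(1)$ for
$7\le\zeta\le7+c$. For $\zeta\ge7+c$ we have $1-\chi\psi\ge1-\sigma(1-c)>0$. So
$\partial_\zeta P\le CP$ and $H'\le CH$ there. By Gronwall's lemma $H=O(\lambda^2)$, and then
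$|\eta|+|\eta'|=O(\lambda)$, up to $\zeta=8$. This proves (a).

\emph{Step 5: proof of} (b). Here $\bar\lambda=1$. Since $1+g^{-3}\le\kappa\le g^4$, we have
$(\kappa-1)d\ge\frac12g^3\kappa^2$. Therefore
\begin{equation}\label{eta1}
\eta_1=\kappa d+O(\kappa^2)\quad\Longrightarrow\quad
\max\{d+1,\kappa d/2\}<\eta_1<2g^{11}.
\end{equation}
Consider the open set
\[
\mathcal O=\{\eta:\ \eta_1>d+1,\ \eta_2>-d,\ |\eta|<3D\}.
\]
On $\mathcal O$ we have $\vartheta>-\pi/4$ and $\pi/2-\vartheta\ge\cos\vartheta>1/D$. So for
$3\le\zeta\le5$ and $\eta\in\mathcal O$,
\begin{equation}\label{simple}
P=A=0,\qquad B=DL^2\,\chi_1(\zeta)\,\sigma\big(s(\zeta)-\eta_2\big).
\end{equation}
If $\zeta\le4$ and $\chi_1(\zeta)\neq0$, then $\zeta>4-D^{-1/2}$. In this case $f(\zeta)=1$ and
$s(\zeta)\le1-L$, whereas \eqref{chicane} gives $\eta_2=O(1)$. Since $L\to\infty$,
\eqref{eta1} and \eqref{simple} show that $B$ vanishes near the trajectory for $\zeta\le4$. Hence
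\eqref{chicane} holds up to $\zeta=4$.

Now let $4\le\zeta\le5$, so that $\chi_1=1$, and put $q=\eta_2-s(\zeta)$. At $\zeta=4$ we have
$\eta\in\mathcal O$, $q=L+O(1)$ and $q'=O(1)$. We argue on the maximal interval on which
$\eta\in\mathcal O$ and $q>-1$. On it, by \eqref{simple},
\[
\eta_2''=\kappa DL^2\sigma'(-q)\ge0,\qquad \eta_j''=0\quad(j\ne2).
\]
So $\eta_1=\kappa d+O(\kappa^2)$, and $\eta_j=O(1)$ for $j\ge3$. By \eqref{long},
\[
q''=\kappa DL^2\sigma'(-q)-D\gamma(\zeta)+O(1),\qquad
\gamma(\zeta)=2-\frac\kappa d\big(2\zeta^\nu+\nu(\zeta-4)\zeta^{\nu-1}\big).
\]
The function $\gamma$ tends to $2$ in $C^1([4,5])$. Consider the sum of nonnegative terms
\[
G=\tfrac12q'^{\,2}+\kappa DL^2\sigma(-q)+D\gamma(\zeta)(q+1).
\]
It satisfies $G'=O(|q'|)+D\gamma'(\zeta)\zeta'(q+1)\le C(1+G)$, and $G=O(DL)$ at $\zeta=4$. By
Gronwall's lemma, $G=O(DL)$ throughout. Hence
\[
\sigma(-q)=O(1/L),\qquad q=O(L),\qquad q'=O(\sqrt{DL}).
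\]
The first bound gives $q>-1/2$. The second gives $-L-1\le\eta_2\le D+O(L)$. With \eqref{eta1},
this shows that the maximal interval extends to $\zeta=5$. The third bound gives
$\eta_2'=2D(\zeta-4)\zeta'+o(D)$, so $\eta_2'$ increases by at least $D$ between $\zeta=4$ and
$\zeta=5$.

Finally, $\ell=w_k\sqrt{2E}\,(\eta_1\eta_2'-\eta_2\eta_1')$. By \eqref{eta1}, its increment is
\[
w_k\sqrt{2E}\int\eta_1\eta_2''\,d\tau\ \ge\ \tfrac12\,w_k\sqrt E\,\kappa\,dD\ \ge\
\tfrac12E_k^{5/6}g^{25}.\qedhere
\]
\end{proof}

We call $E$ a \emph{threshold energy} if $|E_k/E-1|<g_k^{-3}$ for some $k$.

\begin{proposition}\label{noreturn}
If $E$ is not a threshold energy, then $|\xi(T)|>\Lambda w$.
\end{proposition}

\begin{proof}
Choose $k$ with $E_{k-1}<E\le E_k$. Then
\[
1+g_k^{-3}\le E_k/E\le g_k^4,\qquad E_i/E\le1-g_i^{-3}\quad(i<k).
\]
Also $\rho_k^\nu\le g_k^{-3}E$ and $\rho_k>8E^{2/5}$. We claim that $\xi$ is $O(1)$-collimated
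at $\rho_k$.

Choose $a_0\in[E^{2/5},8E^{2/5}]$ outside all the intervals $(\rho_i,8\rho_i)$. By
Lemma \ref{horn} and \eqref{size}, we have $t_{a_0}\le Ca_0/\sqrt E$, and
$|\dot K|\le C\sqrt E\,a_0^\nu$ on $[0,t_{a_0}]$. Since $\frac25(\nu+1)<\frac43$, it follows that
\[
K(t_{a_0})=K(0)+O(a_0^{\nu+1})=O(w^4).
\]

Next let $a_0\le a<a'\le\rho_k$, and suppose that no window meets the slab $a<z<a'$. Assume that
$|K(t_a)|\le Mw^4$. As long as $|K|\le(M+1)w^4$ and $a\le z\le a'$, Lemma \ref{horn}(d) gives
\[
|y|=O(\sqrt{wz}),\qquad |\dot y|^2+\omega=O(Ew/z)=o(E),\qquad \Pi=z^\nu=o(E).
\]
So $\dot z\ge\sqrt E$, and $\dot K=O(z^{\nu-1}w\sqrt E)$ by Lemma \ref{horn}(c). The total change
of $K$ is then $O(w\rho_k^\nu)=o(w^4)$. Hence $|K(t_{a'})|\le(M+1)w^4$.

Collimation is thus preserved between windows. By Lemma \ref{window}(a) it is also preserved,
with a larger constant, across each window with $i<k$ and $\rho_i\ge a_0$. For such an index,
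$E_i\ge\rho_i^2\ge E_{k-1}^{4/5}$, that is, $(1499/1500)^{k-1-i}\ge4/5$. There are at most $335$
of these indices. So the constant is enlarged a bounded number of times, and the claim follows.

We can now apply Lemma \ref{window}(b) to the $k$-th window. Note that
$t_{5\rho_k}\le CE^{-\beta}<T$. On the rest of $[0,T]$ we use $\dot\ell=-\partial_\vartheta V$
and \eqref{torque}. This gives
\[
\ell(T)-\ell(0)\ge E_k^{5/6}\big(\tfrac12g_k^{25}-Tg_k^{24.9}\big).
\]
If $|\xi(T)|\le\Lambda w$, the left-hand side is at most
$2\Lambda w\sqrt{2E}\le3\Lambda E_k^{5/6}$. This is impossible for large $E$.
\end{proof}

It remains to treat the threshold energies. Let $Z_0$ solve
\[
Z_0''=-\nu|Z_0|^{\nu-2}Z_0,\qquad Z_0(0)=0,\quad Z_0'(0)=\sqrt2,
\]
and let $\tau_*$ be its first positive zero.

\begin{lemma}\label{timing}
If $|\xi(T)|\le\Lambda w$, then $\dist(T,\tau_*E^{-\beta}\mathbb Z)=O(R^{-1/40})$.
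\end{lemma}

\begin{proof}
Put $\epsilon=R^{-1/40}$. By Lemma \ref{horn}(a), $|y|^2\le2br\le2E^{1/4}r^{5/4}$, so
$|y|\le CR^{9/10}$. The symmetry and homogeneity of $\phi$ give
$|\nabla_y\phi|\le Cr^{\nu-2}|y|$. By Lemma \ref{horn}(c) and \eqref{size},
\[
|\dot K|\le C\sqrt E\,\big(|y|\,|\partial_z\Pi|+r|\nabla_y\Pi|\big)
\le C\sqrt E\,R^{\nu-1/10}=CE^{1+\beta}R^{9/10}.
\]
Hence $|K|+w^4=O(ER\epsilon^3)$ on $[0,T]$. By Lemma \ref{horn}(d),
$|\dot y|^2+\omega=O(E\epsilon^2)$ whenever $z\ge\epsilon R$.

Let $Z=z/R$, and use the time $\tau=E^\beta t$. By \eqref{om} and \eqref{size}, whenever
$Z\ge\epsilon$ we have
\[
\tfrac12Z'^{\,2}+Z^\nu=1+O(\epsilon),\qquad Z''=-\nu Z^{\nu-1}+O(\epsilon).
\]
In particular $|Z'|=\sqrt2+O(\epsilon)$ when $Z=\epsilon$. At both ends of $[0,T]$ we have
$Z<\epsilon$. So the time interval consists of a finite number $j\ge0$ of excursions in
$\{Z>\epsilon\}$, and of $j+1$ intervals on which $Z\le\epsilon$. By Lemma \ref{horn}(b), each of
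the latter has $\tau$-length $O(\epsilon)$.

Measure $\tau$ from the beginning of an excursion. By Gronwall's lemma,
$|Z-Z_0|+|Z'-Z_0'|=O(\epsilon)$ as long as the excursion lasts and $\tau\le\frac32\tau_*$. Since
$Z_0(\frac32\tau_*)<0$, the excursion ends before that time. At its end $Z_0=O(\epsilon)$ and
$Z_0'<0$, so its length is $\tau_*+O(\epsilon)$. Adding up, we find
$E^\beta T=j\tau_*+O((j+1)\epsilon)$. Thus $j=O(E^\beta)$ and
$T=j\tau_*E^{-\beta}+O(\epsilon)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $V$ be the potential \eqref{V}, and define
\[
\N=\big\{T>0:\ \dist(T,\tau_*E_k^{-\beta}\mathbb Z)\le g_k^{-2}
\text{ for infinitely many }k\big\}.
\]
In a bounded interval, the $k$-th condition defines a union of $O(E_k^\beta)=O(g_k^{0.006})$
intervals of length at most $2g_k^{-2}$. The series $\sum_kg_k^{0.006-2p}$ converges for
$p>0.003$. So the Hausdorff dimension of $\N$ is at most $0.003$. Fix $T\notin\N$.

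(i): Let $\Lambda=\max\{1,\varepsilon^{-1/3}\}$. We claim that the solutions with
\begin{equation}\label{both}
|\xi(0)|\le\Lambda E^{1/3},\qquad|\xi(T)|\le\Lambda E^{1/3}
\end{equation}
have bounded energy. Suppose not. By Proposition \ref{noreturn}, for infinitely many $k$ there is
such a solution with $|E_k/E-1|<g_k^{-3}$. For it, $R^{-1/40}=O(g_k^{-3})$ and
$E^{-\beta}=E_k^{-\beta}(1+O(g_k^{-3}))$. Lemma \ref{timing} then gives
$\dist(T,\tau_*E_k^{-\beta}\mathbb Z)=O(g_k^{-3})$. Hence $T\in\N$, a contradiction. If instead
\eqref{both} fails, then $E\le\varepsilon(|\xi(0)|^3+|\xi(T)|^3)$. This proves (i).

(ii): By (i), the energies are uniformly bounded. So are $\xi_u$, $u=\dot\xi_u$,
$\dot u=-\nabla V(\xi_u)$ and $\Phi(u)$.

(iii): Let $|x|\ge\max\{|x_0|,1\}$ and $z\le(1-a)|x|$, and suppose that \eqref{bolza} has a
solution. By \eqref{lower}, and by (i) with $\varepsilon=a^4/4$,
\[
a^4|x|^3\le\omega(x)\le V(x)\le E\le C+\tfrac12a^4|x|^3 .
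\]
Thus $|x|^3\le2C/a^4$, and (iii) holds for $r_a$ large enough. \qed

\section{Application to inversion mappings and Dirichlet problems}

The inversion mappings considered in \cite{Basco} take values in a class of Lipschitz controls.
For the potential of Theorem \ref{main} they can be chosen with values in the set of extremals,
and finitely many of them describe this set completely.

\begin{theorem}[Inversion mappings]\label{inv}
Let $V$ and $\N$ be as in Theorem \ref{main}, and let $T\notin\N$ and $x_0\in\R^n$. There is an
open set $\Omega\subset\R^n$, with complement of measure zero, with the following property. For
each point of $\Omega$ there are a neighbourhood $W$, an even integer $N\ge0$, and smooth maps
$\mathfrak u_1,\dots,\mathfrak u_N:W\to C^1([0,T];\R^n)$ such that, for all $x\in W$:
\begin{enumerate}[label=\rm(\roman*)]
\item $\X_T(x_0,x)$ consists of the $N$ distinct controls
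$\mathfrak u_1(x),\dots,\mathfrak u_N(x)$;
\item the branches $x\mapsto\Phi(\mathfrak u_j(x))$ of the value function are smooth, with
gradient $\mathfrak u_j(x)(T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\xi^v$ be the solution with $\xi^v(0)=x_0$ and $\dot\xi^v(0)=v$, and put $F(v)=\xi^v(T)$.
The map $F:\R^n\to\R^n$ is smooth, and it is proper by Theorem \ref{main}(i). So the set $\Omega$
of its regular values is open. Its complement has measure zero by Sard's theorem. By properness
and the inverse mapping theorem, over a small neighbourhood $W$ of a point of $\Omega$ the map
$F$ is a trivial covering with finitely many smooth inverse branches $v_1,\dots,v_N$. Put
$\mathfrak u_j(x)=\dot\xi^{v_j(x)}$. This gives (i), and (ii) is the first variation formula.
Finally, $F$ is not onto by Theorem \ref{main}(iii). Its degree is therefore zero, and $N$ is
even.
\end{proof}

\begin{corollary}[Dirichlet problems]
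Let $n\ge3$ and $T>0$, and consider the problem
\[
-\ddot\xi=\nabla V(\xi)\ \text{ on }(0,T),\qquad\xi(0)=\xi(T)=0 .
\]
\begin{enumerate}[label=\rm(\roman*)]
\item For some $V$ satisfying Assumptions \ref{a1}--\ref{a2}, the set of solutions is compact in
$C^2$. In particular the action has no unbounded sequence of critical values.
\item For some $V\in C^\infty(\R^n)$ satisfying the inequalities of Assumption \ref{a2} outside
a ball, there is no solution.
\end{enumerate}
\end{corollary}

\begin{proof}
By Remark \ref{rem2}, after multiplying \eqref{V} by a constant we may assume that $T\notin\N$.
Then (i) follows from Theorem \ref{main}(i) and the continuous dependence on the initial
velocity.

For (ii), Theorem \ref{main}(iii) gives a point $p$ with $\X_T(p,p)=\emptyset$. So the Dirichlet
problem for $V(p+\cdot)$ has no solution. By \eqref{dom},
$|\nabla\omega|\le5\omega/r+4\omega^{3/4}r^{-1/4}$. With \eqref{size} and \eqref{lower}, this
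gives $|\nabla V|=o(V)$ at infinity. Hence $(x-p)\cdot\nabla V(x)\ge\mu'V(x)>0$ for any fixed
$\mu'\in(2,\mu)$ and all large $|x|$.
\end{proof}

\section{Conclusions}

In dimension at least three, the Ambrosetti--Rabinowitz condition guarantees neither the
multiplicity nor the existence of stationary action trajectories between two points. This is so
for a smooth autonomous system without singular controls. Evenness therefore cannot simply be
dropped from the multiplicity theorems for the Bolza problem, and the existence of an extremal is
a real hypothesis in extremization theory. Unlike resonance in a quadratic well, the failure
occurs for almost every horizon.

The construction has limits. It gives an exponent $\mu$ close to $2$, and a potential which is
not claimed to be convex. It uses an angular momentum about an axis, so it does not apply to
$n=2$. Large exponents, convex potentials, the planar case and the horizons in $\N$ are left open.

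\end{document}
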